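# A Lighter LADDER: Trading Cached Bits for Target Samples in Domain Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

A router for domain generalization keeps a summary of its source domains and uses an unlabeled target batch to decide which source classifier to apply. LADDER (Jiang et al., 2026) keeps a cloud of style vectors for each source and compares clouds in Wasserstein distance. We ask how many bits a router has to keep. Suppose that style vectors have dimension $d\ge3$, the style laws form an $m$-dimensional family, and the prediction rule is Lipschitz on this family. Given enough source data, a cache of $B$ bits and $n$ target points, the minimax error has order
$$(Bn)^{-1/(d+m)}+n^{-1/2}+B^{-1/m},$$
with a logarithmic gap in the last term only. Over a wide range, doubling the target batch therefore halves the required cache. The optimal cache records fine differences between nearby sources inside a few randomly chosen windows. Up to logarithms, the rate also holds with $B=Eb$ when each of $E$ sources compresses its own data to $b$ bits without seeing the others.

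## 1 Introduction

When prediction rules differ between domains, unlabeled covariates can indicate which rule a new domain follows. LADDER (Jiang et al., 2026) is built on this idea. It fits a classifier to each source, caches a sample of that source's style vectors, and discards the training covariates. At inference it weights the classifiers by the Wasserstein distances between these *fingerprints* and the target batch.

The cache is then all that the router knows about its sources, and fingerprints make up most of it: 32 of 54.75 MiB on iWildCam. Accuracy also appears to require large fingerprints and large batches together. With $E$ sources, $s$ cached points per source and $n$ target points, the bound of Jiang et al. (2026, Theorem 2) is at least of order $E^{-1/m}+s^{-1/d}+n^{-1/d}$. In this bound, a large batch cannot make up for a small cache.

We show that for the best router it can. A batch too small to reveal the fine structure of its law can still check a fine pattern supplied by the cache, by averaging over the points that fall in a window. A larger batch allows a smaller window, whose pattern takes fewer bits to describe. Table 1 gives the resulting trade-off.

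| Approach | Target points | Cached bits |
|---|---|---|
| Bound for LADDER | $\varepsilon^{-d}$ | $\varepsilon^{-(d+m)}$ |
| Minimum-distance selection on a net of sources | $\varepsilon^{-2}$ | $\varepsilon^{-(d+m)}$ |
| Distance sketches of the net and the batch | $\varepsilon^{-d}$ | $\varepsilon^{-m}$ |
| This paper (optimal) | any $n\in[\varepsilon^{-2},\varepsilon^{-d}]$ | $\varepsilon^{-(d+m)}/n$ |

*Table 1: Resources for error $\varepsilon$, with logarithms suppressed.*

Several lines of work are related. Minimum-distance selection needs few samples but assumes access to the candidate laws (Yatracos, 1985; Devroye and Lugosi, 2001; Aiyer et al., 2026; Kale et al., 2026). Aliakbarpour et al. (2023) limit its working memory while still allowing queries to the candidates. Wasserstein sketches are short, but they estimate the distance to the empirical target law and inherit its error $n^{-1/d}$ (Indyk and Thaper, 2003; Andoni et al., 2009). The closest trade-offs come from testing. Samples can be exchanged for memory or communication (Diakonikolas et al., 2019; Andoni et al., 2019), and simulated and observed sample sizes obey a product law (Gerber and Polyanskiy, 2024). Those testing problems assume that two laws coincide under the null. A router must tolerate a target that equals no source, and it must divide one budget among many sources.

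We make three contributions. First, we construct a cache that attains the rate $(Bn)^{-1/(d+m)}$ with no logarithmic loss. Second, we prove that no cache does better. Third, we nearly attain this rate with fingerprints that each source computes on its own. The constructions borrow multiscale binning (Indyk and Thaper, 2003), importance sampling of subproblems (Indyk, 2007), the selection rule of Birgé (2006), and hashing at geometric sampling rates (Indyk and Woodruff, 2005; Verbin and Zhang, 2012). The lower bound combines sign perturbations (Paninski, 2008) with the information argument for random access codes (Nayak, 1999).

## 2 Methodology

### 2.1 Problem Set-up

We use the oracle-representation setting of Jiang et al. (2026) and write $d,m,n$ for their $d_s,d_{\mathcal M},n_0$. Domain $e$ has a style law $\nu_e$ on $[0,1]^d$, where $d\ge3$. Its classifier parameter $\Psi(\nu_e)$ lies in the unit ball of $\mathbb R^{d_\beta}$. Each source $e=1,\dots,E$ supplies an empirical style law $\widehat\nu_e$ and a fitted parameter $\widehat\beta_e$ in that ball. The target supplies $n$ independent draws from $\nu_0$, with empirical law $\widehat\nu_0$.

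A **$B$-bit router** has two stages, both of which may be randomized. The first maps the source data to a string of $B$ bits, the *cache*. The second maps the cache and the target batch to an estimate $\widehat\beta$. Its risk is
$$\mathfrak R=\bigl(\mathbb E\|\widehat\beta-\Psi(\nu_0)\|^2\bigr)^{1/2}.$$

We compare laws through histograms. For $j\ge0$, let $G_j=2^{-j}\{0,\dots,2^j\}^d$ and $k_j=|G_j|$. The tent functions $\phi_{j,x}(z)=\prod_l(1-2^j|z_l-x_l|)_+$, $x\in G_j$, sum to one on the cube. Define
$$(P_j\mu)_x=\int\phi_{j,x}\,d\mu,\qquad \lambda_j=\frac{2^{-j}}{2\sqrt d},\qquad D_j(\mu,\nu)=\lambda_j\|P_j\mu-P_j\nu\|_1 .$$

### 2.2 Model Training: Windows and Matches

**Window tests.** Take two laws with level-$j$ histograms $p$ and $p'$. Put $\eta=\|p-p'\|_1$, and suppose that $M=\lfloor n\eta^2/1024\rfloor\ge1$. Cut $G_j$, in lexicographic order, into at most $M$ *windows* of at most $\lceil k_j/M\rceil$ vertices each. Let $\varsigma_x\in\{\pm1\}$ be the sign of $p_x-p'_x$, with $+1$ at zero. For a window $W$, write
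$$\eta_W=\sum_{x\in W}|p_x-p'_x|,\qquad \langle\varsigma,u\rangle_W=\sum_{x\in W}\varsigma_xu_x .$$

Draw an odd number $R$ of windows independently, choosing $W$ with probability $\eta_W/\eta$. For each one, store its position, its signs, and the threshold $\langle\varsigma,(p+p')/2\rangle_W$ rounded to within $1/n$. At inference, a window votes for $p$ if $\langle\varsigma,P_j\widehat\nu_0\rangle_W$ exceeds its threshold, and for $p'$ otherwise. The law with fewer votes *loses*.

**Sharing tests between sources.** Fix an accuracy $\varepsilon\le1$. The *radii* are the numbers $r=2^t\varepsilon\le\sqrt d$, $t=0,1,\dots$. For each radius and each $0\le j\le J_r=\lceil\log_2(4\sqrt d/r)\rceil$, set
$$g=\min\{j,J_r-j\},\qquad w_{r,j}=\frac1{40d}\Bigl\{\frac1{(1+g)^2}+\frac1{1+J_r}\Bigr\},\qquad \rho_{r,j}=\frac{w_{r,j}\,r}{128}.$$
Put $\rho_*=\frac12\min_{r,j}\rho_{r,j}$. A *$\rho$-net* is a maximal subset whose pairwise $\mathcal W_1$ distances exceed $\rho$.

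Let $\mathcal C$ be a $\rho_*$-net of $\{\widehat\nu_1,\dots,\widehat\nu_E\}$, and let $\mathcal N_{r,j}$ be a $\rho_{r,j}$-net of $\mathcal C$. Give each member of $\mathcal C$ an *$(r,j)$-parent* in $\mathcal N_{r,j}$ within distance $\rho_{r,j}$. A *match of type $(r,j)$* is a pair $\{\mu,\mu'\}\subset\mathcal N_{r,j}$ with
$$\mathcal W_1(\mu,\mu')\le3r,\qquad D_j(\mu,\mu')\ge w_{r,j}\,r/2 .\tag{1}$$

The **window cache** holds the parent maps and the classifiers of $\mathcal C$, rounded to within $\varepsilon$. It also holds one level-$j$ window test for each match, with $R=24(t+g)+1$. Tests near the finest level are the expensive ones, and the weights $w_{r,j}$ assign them coarse nets.

### 2.3 Model Inference: A Tournament over Radii

**Algorithm 1 (Inference from the window cache).**

1. Run every stored test on the target batch.
2. Say that $\mu\in\mathcal C$ *loses at radius $r$* if, for some $j$, its $(r,j)$-parent loses a match of type $(r,j)$.
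3. Let $\ell(\mu)$ be the largest radius at which $\mu$ loses, or $0$ if there is none.
4. Return the classifier of a member $\widehat\mu\in\mathcal C$ that minimizes $\ell$.

## 3 Theoretical Guarantees

**Assumption 1 (Domain geometry).** The laws $\nu_1,\dots,\nu_E$ are independent draws from a measure $\Pi$ with support $\mathcal M$. For some $m\in\mathbb N$ and $\Lambda\ge1$,
$$\Lambda^{-1}r^m\le\Pi\{\nu':\mathcal W_1(\nu,\nu')\le r\}\le\Lambda r^m\qquad(\nu\in\mathcal M,\ 0<r\le\sqrt d).$$
The map $\Psi$ is $1$-Lipschitz for $\mathcal W_1$. The target $\nu_0\in\mathcal M$ is either fixed or an independent draw from $\Pi$.

**Assumption 2 (Source data).** Each $\widehat\nu_e$ uses at least $n_{\min}$ independent draws from $\nu_e$, and $\mathbb E\max_e\|\widehat\beta_e-\Psi(\nu_e)\|^2\le\alpha^2$. The target law and batch are independent of the sources.

For generalized linear classifiers, Jiang et al. (2026, Lemma 3) obtain $\alpha$ of order $\sqrt{(d_\beta+\log E)/n_{\min}}$. We write $\Gamma=((1+\log E)/n_{\min})^{1/d}$ for their source-fingerprint error. Constants $c,C$ depend only on $d,m,d_\beta,\Lambda$ and may change between lines.

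### 3.1 Jointly Built Caches

**Theorem 1 (Target Parameter Error).** *Let $L=\log(3n)$. Under Assumptions 1 and 2, for every $B\ge1$, the window cache with a suitable $\varepsilon$ gives a $B$-bit router with*
$$\mathfrak R\le C\bigl\{(Bn)^{-1/(d+m)}+n^{-1/2}+L^5B^{-1/m}+L(E^{-1/m}+\Gamma)+\alpha\bigr\}.$$
*The two stages share no randomness.*

**Theorem 2 (Storage Lower Bound).** *Let $\Lambda\ge\Lambda_0(d,m)$. Consider any $B$-bit router. Its first stage may see the exact pairs $(\nu_e,\Psi(\nu_e))$, and its stages may share unlimited randomness. There are $\Pi,\Psi$ satisfying Assumption 1 such that, for $\nu_0\sim\Pi$,*
$$\mathbb E\|\widehat\beta-\Psi(\nu_0)\|\ge c\bigl\{(Bn)^{-1/(d+m)}+n^{-1/2}+B^{-1/m}+E^{-1/m}\bigr\}.$$

The upper bound holds for every fixed target, and the lower bound already holds for a random one. Solving both for $B$ gives the following.

**Corollary 1 (Smallest Cache).** *Suppose that $\Lambda\ge\Lambda_0$, that $L(E^{-1/m}+\Gamma)+\alpha\le c\varepsilon$, and that $C\varepsilon^{-2}\le n\le\varepsilon^{-d}L^{-5m}$. The fewest bits that guarantee $\mathfrak R\le\varepsilon$ is, up to constant factors,*
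$$\varepsilon^{-(d+m)}/n .$$

**Remark 1 (Excess risk).** Under the GLM regularity assumption of Jiang et al. (2026), excess cross-entropy lies between constant multiples of the squared parameter error. The excess-risk rates are therefore the squares of those above.

### 3.2 Source-wise Caches

The window cache compares sources before compressing them, whereas LADDER stores a separate fingerprint for each. Call a router **source-wise** if its cache consists of $E$ strings, where string $e$ depends only on the data of source $e$, the index $e$ and a common seed.

**Theorem 3 (Source-wise Fingerprints).** *Let $s$ be a power of two and $\bar L=\log(3Esn)$. Each guarantee below is attained by a source-wise router with at most $Cs\bar L^4$ bits per source, including the seed.*

*(a) Under Assumptions 1 and 2,*
$$\mathfrak R\le C\bar L^5\bigl\{(Esn)^{-1/(d+m)}+n^{-1/2}+E^{-1/m}+\Gamma\bigr\}+\alpha .$$

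*(b) For arbitrary laws $\widehat\nu_1,\dots,\widehat\nu_E,\nu_0$, the selected index $\widehat e$ satisfies, with probability at least $1-1/n$,*
$$\mathcal W_1(\widehat\nu_{\widehat e},\nu_0)\le C\bar L^2\Bigl\{\min_e\mathcal W_1(\widehat\nu_e,\nu_0)+(sn)^{-1/d}+\sqrt{\bar L/n}\Bigr\}.$$

By Theorem 2, the first three terms in (a) are optimal up to logarithms. Sources, bits per source and target points enter the first term only through their product. This is possible because neighboring sources store different slices of one long fingerprint, which the router reassembles.

The term $(sn)^{-1/d}$ in (b) is also optimal up to logarithms. A raw subsample cannot attain it when $n\gg s$.

**Proposition 1 (Two Sources).** *Suppose there are two sources, the target law equals one of their laws, and the router must select a source. Its worst-case expected $\mathcal W_1$ error is at least $c(Bn)^{-1/d}$ for any $B$-bit cache. If the cache consists of $s$ independent draws from each source, the error is at least $cs^{-2/d}$ for every $n$.*

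The second statement is the usual birthday bound from uniformity testing, included for comparison.

## 4 Discussion

A router does not need to reconstruct the laws that it compares. In the range of Corollary 1, the cache is too short to describe the sources to accuracy $\varepsilon$, and the batch is too small to estimate the target to that accuracy. Together they still identify the target rule within $\varepsilon$.

The results concern rates at fixed dimension with fixed representations. The constants grow at least exponentially in $d$, and we report no experiments. Logarithmic gaps remain in the terms $B^{-1/m}$ and $E^{-1/m}$. The terms $\Gamma$ and $\alpha$ are inherited from the analysis of LADDER, and we make no optimality claim for them.

## Appendix A. Auxiliary Statements

**Lemma 1 (Multiscale Comparison).** *For all laws $\mu,\nu$ on $[0,1]^d$ and all $j,J\ge0$,*
$$D_j(\mu,\nu)\le\mathcal W_1(\mu,\nu)\le4d\Bigl\{\sum_{i=0}^JD_i(\mu,\nu)+\lambda_J\Bigr\}.$$

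**Lemma 2 (Source Geometry).** *Let Assumptions 1 and 2 hold, and put $\Delta=\max_{e\ge1}\mathcal W_1(\widehat\nu_e,\nu_e)$.*

*(a) If $\Gamma\le1$, then $\Delta\le C\Gamma$ with probability at least $1-\Gamma^2$.*

*(b) $\mathbb E\min_{e\ge1}\mathcal W_1(\nu_e,\nu_0)^2\le CE^{-2/m}$.*

*(c) Let $\rho>0$ and $4\Delta\le\rho\le r\le3\sqrt d$. A ball of radius $r$ contains at most $C(r/\rho)^m$ empirical source laws at pairwise distances above $\rho$.*

**Lemma 3 (Window Test).** *A window test occupies at most $CR\{k_j/(n\eta^2)+\log(nk_j)\}$ bits. If $\|P_j\nu_0-p\|_1\le\eta/32$, then $p$ loses with probability at most $e^{-R/8}+e^{-n\eta^2/2048}$. The same holds for $p'$.*

The last two lemmas concern hashed histograms. Fix a power of two $S$. The *rates* at level $j$ are the numbers $\pi=\min\{1,S/N\}$, where $N\le k_j$ is a power of two. For each pair $(j,\pi)$, let $h(x)$, $x\in G_j$, be pairwise independent and uniform on $\{1,\dots,S/\pi\}$. Let $\xi_x$ be four-wise independent uniform signs, independent of $h$. Define
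$$(Hv)_a=\pi^{-1}\sum_{x:h(x)=a}\xi_xv_x,\qquad a=1,\dots,S .$$
Polynomials over a finite field generate $H$ from $O(\log(Sk_j))$ random bits.

**Lemma 4 (Hashed Histograms).**

*(a) For all $v$ and $a$, $\mathbb E|(Hv)_a|\le\|v\|_1/S$.*

*(b) For each $v$ there is a rate at which $\|Hv\|_1\ge\|v\|_1/\{64\log_2(2k_j)\}$ with probability at least $1/16$.*

*(c) For any function $\varsigma(H)\in[-1,1]^S$, $\ \mathbb E|\langle\varsigma,HP_j(\widehat\nu_0-\nu_0)\rangle|\le(\pi n)^{-1/2}$.*

**Lemma 5 (Selection from Fingerprints).** *Let $\mu_1,\dots,\mu_E,\nu$ be laws, and let $\bar L\ge\log(3E)$, $J\le2\bar L$ and $\zeta>0$. For every $j\le J$ and every rate, let $F_0,\dots,F_E\in\mathbb R^S$ be functions of $H$. Put $\varsigma_{ee'}=\operatorname{sign}(F_e-F_{e'})$, and suppose that for all $e,e'\ge1$,*
$$\lambda_j\mathbb E\|F_e-HP_j\mu_e\|_1\le\zeta,\qquad \lambda_j\mathbb E|\langle\varsigma_{ee'},F_0-HP_j\nu\rangle|\le\zeta .\tag{2}$$
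*From the values of $F_0,\dots,F_E$ on $T=O(\bar L)$ independent copies of each $H$, one can compute $\widehat e$ such that, with probability at least $1-e^{-3\bar L}$,*
$$\mathcal W_1(\mu_{\widehat e},\nu)\le C\bar L^2\bigl\{\min_e\mathcal W_1(\mu_e,\nu)+\zeta\bigr\}+C2^{-J}.$$

## Appendix B. Proofs of Theoretical Statements

### B.1 Proof of Lemma 1

Let $I_jf=\sum_xf(x)\phi_{j,x}$. If $|f|\le1$ on $G_j$, the partial derivatives of $I_jf$ are bounded by $2^{j+1}$. Thus $I_jf$ is $\lambda_j^{-1}$-Lipschitz, and Kantorovich duality gives $D_j\le\mathcal W_1$.

Now let $f$ be $1$-Lipschitz with $f(0)=0$, and put $I_{-1}f=0$. Then $\|f-I_if\|_\infty\le\sqrt d\,2^{-i}$ for all $i\ge-1$. The interpolation spaces are nested, so $I_if-I_{i-1}f=I_i(f-I_{i-1}f)$. The integral of this function against $\mu-\nu$ is at most
$$\sqrt d\,2^{1-i}\|P_i(\mu-\nu)\|_1=4d\,D_i(\mu,\nu).$$
The remainder $f-I_Jf$ contributes at most $2\sqrt d\,2^{-J}=4d\lambda_J$. Summing proves the upper bound. ∎

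### B.2 Proof of Lemma 2

(a) For $d\ge3$, the expected $\mathcal W_1$ error of an empirical law of $N$ points in the cube is at most $CN^{-1/d}$ (Fournier and Guillin, 2015, Theorem 1). Changing one point changes this error by at most $\sqrt d/N$. McDiarmid's inequality and a union bound give
$$\Delta\le Cn_{\min}^{-1/d}+C\sqrt{\log(En_{\min})/n_{\min}}\le C\Gamma$$
outside an event of probability at most $1/n_{\min}\le\Gamma^2$.

(b) The minimum exceeds $r$ with probability at most $\exp(-Er^m/\Lambda)$. Integrate this tail.

(c) The corresponding true laws are more than $\rho/2$ apart, so the balls of radius $\rho/4$ around them are disjoint. These balls all lie within distance $3r$ of any one of the true laws. Comparing $\Pi$-masses bounds their number by $\Lambda^2(12r/\rho)^m$. ∎

### B.3 Proof of Lemma 3

Since $M\ge n\eta^2/2048$, each window has at most $2048k_j/(n\eta^2)+1$ signs. Its position and threshold take $O(\log(nk_j))$ bits. This proves the size bound.

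Write $u=P_j\nu_0$ and $\widehat u=P_j\widehat\nu_0$. Let $X=\sum_W|\langle\varsigma,\widehat u-u\rangle_W|$, where the sum includes the windows that were not drawn. For $Z\sim\nu_0$, the variable $\sum_{x\in W}\varsigma_x\phi_{j,x}(Z)$ has second moment at most $u(W)$. By Cauchy–Schwarz,
$$\mathbb EX\le\sum_W\sqrt{u(W)/n}\le\sqrt{M/n}\le\eta/32 .$$
One target point changes $X$ by at most $2/n$. By McDiarmid's inequality, $X\le\eta/16$ outside an event of probability $e^{-n\eta^2/2048}$.

Fix a batch with $X\le\eta/16$. The value $\langle\varsigma,p\rangle_W$ exceeds the unrounded threshold by $\eta_W/2$. Hence a window can vote against $p$ only if
$$\eta_W/2\le|\langle\varsigma,\widehat u-p\rangle_W|+1/n .$$
Summing over such windows, their total sampling probability is at most
$$\frac2\eta\Bigl(\|u-p\|_1+X+\frac Mn\Bigr)\le2\Bigl(\frac1{32}+\frac1{16}+\frac1{512}\Bigr)<\frac14,$$
where we used $\eta\le2$. The windows were drawn independently of the batch. Hoeffding's inequality therefore bounds the probability of a wrong majority by $e^{-R/8}$. The argument for $p'$ is symmetric. ∎

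### B.4 Proof of Theorem 1

For a large constant $C_0$, take
$$\varepsilon=C_0\bigl\{(Bn)^{-1/(d+m)}+n^{-1/2}+L^5B^{-1/m}+L\Gamma\bigr\}.$$
If $\varepsilon>1$, return $0$, which satisfies the claim. If the construction exceeds $B$ bits, store a flag and return $0$.

Condition on $\nu_0$ and on source data with $\Delta\le C\Gamma$. By Lemma 2(a), the other outcomes add at most $2\Gamma$ to the risk.

**Parameters.** Since $\varepsilon\ge n^{-1/2}$, we have $1+J_r\le CL$, and there are at most $CL$ radii. Also,
$$w_{r,j}^{-1}\le C\min\{(1+g)^2,L\}.\tag{3}$$
Thus $\rho_*\ge c\varepsilon/L\ge4\Delta$, and Lemma 2(c) applies to every net. Each member of $\mathcal N_{r,j}$ takes part in at most $Cw_{r,j}^{-m}$ matches of type $(r,j)$. There are at most $Cr^{-m}w_{r,j}^{-2m}$ such matches in total.

By (1), each of them has
$$\eta\ge\sqrt d\,2^jw_{r,j}\,r .\tag{4}$$
For $r=2^t\varepsilon$ and large $C_0$, this gives
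$$n\eta^2\ge cC_0^2\,4^{t+j}(1+j)^{-4}\ge6144\,(t+j+1).\tag{5}$$
In particular, all the window tests are defined.

**Size of the cache.** Put $i=J_r-j$, so that $g\le i$ and $2^j\le C2^{-i}/r$. By (4),
$$\frac{k_j}{n\eta^2}\le\frac{C\,2^{j(d-2)}}{n\,w_{r,j}^2r^2}\le\frac{C\,r^{-d}\,2^{-(d-2)i}}{n\,w_{r,j}^2}.$$
Multiply by $R\le C(1+t)(1+i)$ and by the number of matches, and use (3). The first term in the size bound of Lemma 3 then sums to at most
$$\frac{C\varepsilon^{-(d+m)}}n\sum_{t\ge0}(1+t)2^{-t(d+m)}\sum_{i\ge0}(1+i)^{4m+5}2^{-(d-2)i}\le\frac{C\varepsilon^{-(d+m)}}n .$$
The last series converges because $d\ge3$.

Positions, thresholds and endpoint names take $CRL\le C(1+t)L^2$ bits per match, or $CL^{2m+3}\varepsilon^{-m}$ bits in total. Since $|\mathcal C|\le C(L/\varepsilon)^m$, the parent maps and classifiers take at most $CL^{m+3}\varepsilon^{-m}$ bits. For large $C_0$, the whole cache fits in $B$ bits.

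**Distant candidates are separated by a match.** Let $\mu,\mu'\in\mathcal C$ satisfy $r\le\mathcal W_1(\mu,\mu')<2r$ for some radius $r$. Since $4d\lambda_{J_r}\le r/2$, Lemma 1 gives $\sum_{j\le J_r}D_j(\mu,\mu')\ge r/(8d)$. Each value of $g$ occurs at most twice, so $\sum_jw_{r,j}<1/(8d)$. Therefore $D_j(\mu,\mu')\ge w_{r,j}r$ for some $j$.

Passing to $(r,j)$-parents changes both $D_j$ and $\mathcal W_1$ by at most $2\rho_{r,j}$. The parents thus satisfy (1), and one of $\mu,\mu'$ loses at radius $r$.

Let $\mu^*\in\mathcal C$ be closest to $\nu_0$. Since $\ell(\widehat\mu)\le\ell(\mu^*)$, it follows that
$$\mathcal W_1(\widehat\mu,\mu^*)\le\max\{\varepsilon,2\ell(\mu^*)\}.\tag{6}$$

**The closest candidate rarely loses.** Put $\delta=\min_{e\ge1}\mathcal W_1(\widehat\nu_e,\nu_0)$, so that $\mathcal W_1(\mu^*,\nu_0)\le\delta+\rho_*$. Consider a radius $r=2^t\varepsilon\ge CL\delta$. By (3), $\delta+\rho_*\le\rho_{r,j}$ for every $j$. The $(r,j)$-parent of $\mu^*$ is then within $w_{r,j}r/64$ of $\nu_0$.

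By Lemma 1 and (1), this parent meets the hypothesis of Lemma 3 in each of its matches of type $(r,j)$. By (5), it loses a given one with probability at most $2e^{-3(t+g)}$. Consequently,
$$\Pr(\mu^*\text{ loses at radius }r)\le C\sum_{g\ge0}(1+g)^{2m}e^{-3(t+g)}\le Ce^{-3t}.$$
Summing over radii gives
$$\mathbb E\,\ell(\mu^*)^2\le CL^2\delta^2+C\varepsilon^2\sum_{t\ge0}4^te^{-3t}\le C(L^2\delta^2+\varepsilon^2).$$

**Parameter error.** By (6), $\mathbb E\,\mathcal W_1(\widehat\mu,\nu_0)^2\le C(L^2\delta^2+\varepsilon^2)$. Since $\Psi$ is $1$-Lipschitz,
$$\|\widehat\beta-\Psi(\nu_0)\|\le\varepsilon+\max_e\|\widehat\beta_e-\Psi(\nu_e)\|+\Delta+\mathcal W_1(\widehat\mu,\nu_0).\tag{7}$$
Finally, $\delta\le\Delta+\min_{e\ge1}\mathcal W_1(\nu_e,\nu_0)$. Averaging over the conditioning and applying Lemma 2(b) completes the proof. ∎

### B.5 Proof of Theorem 2

**A family of style laws.** Fix an integer $q\ge1$ and put $k=q^d$. Let $\mathbf e_1$ denote the first coordinate vector. For $x\in\{0,\dots,q-1\}^d$, define the *fine pair*
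$$z(x,y)=\frac{x}{2q}+\frac{1+y}{8q}\,\mathbf e_1,\qquad y=\pm1 .$$
With $u_l=(1,l/(2m),0,\dots,0)$, define the *coarse pairs* $(u_{2l-1},u_{2l})$, $l\le m$. For $\theta\in[0,1]^m$ and $a\in\{\pm1\}^k$, set
$$\nu(\theta,a)=\frac1{2m}\sum_{l=1}^m\bigl\{\theta_l\delta_{u_{2l}}+(1-\theta_l)\delta_{u_{2l-1}}\bigr\}+\frac1{2k}\sum_x\delta_{z(x,a_x)} .$$
Then
$$\mathcal W_1\bigl(\nu(\theta,a),\nu(\theta',a')\bigr)=\frac{\|\theta-\theta'\|_1}{4m^2}+\frac{\#\{x:a_x\ne a'_x\}}{8qk}.\tag{8}$$
Indeed, moving mass within each pair attains this cost. For the reverse inequality, place a cone of slope one at each point where the first law has more mass, with height equal to the length of that pair. Each cone vanishes at all the other points. Their maximum is a $1$-Lipschitz function that attains (8).

**The instances.** Let $Q_i=\prod_l[i_l/q,(i_l+\frac12)/q]$ for $i\in\{0,\dots,q-1\}^m$. Give each of these $q^m$ cubes a pattern $\sigma_i\in\{\pm1\}^k$. To draw a domain from $\Pi$, choose a cube $I$, a point $\theta\in Q_I$ and a sign $Y$, all uniformly. Its style law and rule are
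$$\nu(\theta,Y\sigma_I),\qquad \Psi=\frac{Y}{16m^2q}\,\mathbf e_1 .$$
Two domains with opposite signs either lie in different cubes or have opposite patterns. By (8) they are at least $1/(8m^2q)$ apart, so $\Psi$ is $1$-Lipschitz.

A ball of radius $r$ requires $\|\theta'-\theta\|_1\le4m^2r$, so its mass is at most $Cr^m$. If $r\le1/(4q)$, the ball contains every domain with the same $I,Y$ and $\|\theta'-\theta\|_\infty\le r$. If $r>1/(4q)$, it contains every domain with $\|\theta'-\theta\|_\infty\le r$. In both cases its mass is at least $cr^m$.

Assumption 1 therefore holds with some $\Lambda_0(d,m)$. Spheres have zero mass, so the continuity condition of Jiang et al. (2026) holds too. To realize these instances in their label model, take causal features independent of style, with one fixed law.

**Information in the cache.** Draw all entries of $\sigma$ as independent uniform signs. It suffices to bound the risk averaged over $\sigma$. Let $\mathsf M$ be the cache and $U$ all randomness available to the second stage.

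Let $V$ record the target's $I$ and $\theta$, the pair selected by each target point, and the endpoints observed in coarse pairs. Then $V$ is independent of $(Y,\sigma,\mathsf M,U)$, and $Y$ is independent of $(\sigma,\mathsf M,U)$. Let $A$ be the set of indices $(I,x)$ whose fine pair $x$ is observed. The batch is a function of $(V,Y\sigma_A)$. Each index belongs to $A$ with probability at most
$$\pi_0=q^{-m}\min\{1,n/k\}.$$

Order the indices, and write $\mathcal I$ for mutual information. Since the signs are independent, the chain rule gives, for every fixed set $A$,
$$\mathcal I(\sigma_A;\mathsf M\mid U)\le\sum_{v\in A}\mathcal I(\sigma_v;\mathsf M,\sigma_{<v}\mid U)=\sum_{v\in A}\mathcal I(\sigma_v;\mathsf M\mid\sigma_{<v},U).$$
The last terms, summed over all indices, equal $\mathcal I(\sigma;\mathsf M\mid U)\le B\log2$. Averaging over $V$ gives
$$\mathcal I(\sigma_A;\mathsf M\mid U,V)\le\pi_0B\log2 .\tag{9}$$

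Suppose that $\pi_0B\le1/8$. For either sign $y$, compare the law of $(V,U,\mathsf M,y\sigma_A)$ with the law in which $y\sigma_A$ is replaced by fresh uniform signs. By (9) and Pinsker's inequality, their total variation distance is below $1/4$. The laws for $y=1$ and $y=-1$ are thus within $1/2$ of each other.

Every guess of $Y$ then errs with probability at least $1/4$, so the risk is at least $1/(64m^2q)$. The choice
$$q=\bigl\lceil\min\{(8B)^{1/m},(8Bn)^{1/(d+m)}\}\bigr\rceil$$
satisfies $\pi_0B\le1/8$ and yields both terms involving $B$.

**Source coverage.** Take instead $q=\lceil(2E)^{1/m}\rceil$. With probability at least $1/2$, no source lies in the target's cube. On this event $\sigma_I$ is uniform given the cache, so $Y$ is independent of the router's input. The risk is at least $cE^{-1/m}$.

**Target sampling.** Finally, fix $a$, let $\theta$ be uniform on $[0,1]^m$, and put $\Psi=\theta_1\mathbf e_1/(4m^2)$. Assumption 1 follows from (8). Let $h=1/(8\sqrt n)$. For $\theta_1\in[\frac14,\frac12]$, the batch laws at $\theta$ and $\theta+h\mathbf e_1$ have Kullback–Leibler divergence at most $16nh^2/3=1/12$. By Le Cam's two-point bound, their risks sum to at least $ch$. Integrating over $\theta$ gives $cn^{-1/2}$.

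The largest of the four bounds is at least a quarter of their sum. ∎

### B.6 Proof of Lemma 4

(a) Each vertex falls in bucket $a$ with probability $\pi/S$. Apply the triangle inequality.

(b) Let $v_{(N)}$ be the $N$th largest absolute entry of $v$. Grouping ranks dyadically gives a power of two $N\le k_j$ with $Nv_{(N)}\ge\|v\|_1/\log_2(2k_j)$. Take $\pi=\min\{1,S/N\}$, so that $\gamma=\pi N/S\le1$.

By pairwise independence, a bucket receives one of the $N$ largest entries with probability at least $\gamma-\gamma^2/2\ge\gamma/2$. Fix $h$ for which it does. Its signed sum has second moment at least $v_{(N)}^2$, and fourth moment at most three times the squared second moment. By the Paley–Zygmund inequality, the sum has absolute value at least $v_{(N)}/2$ with probability at least $3/16$.

Let $N'$ count the buckets with both properties. Then $\mathbb EN'\ge3\pi N/32$ and $N'\le\min\{S,N\}=\pi N$. Hence $N'\ge\pi N/32$ with probability at least $1/16$. On this event, $\|Hv\|_1\ge Nv_{(N)}/64$.

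(c) Given $H$, the expression is a centered average of $n$ independent terms. Before centering, the square of each term is at most $\pi^{-2}\sum_{x:h(x)\le S}\phi_{j,x}(Z)$. Its expectation over $H$ and $Z$ is at most $1/\pi$. ∎

### B.7 Proof of Lemma 5

For each copy of each $H$, put $Y_{ee'}=\lambda_j|\langle\varsigma_{ee'},F_e-F_0\rangle|$. Then
$$Y_{ee'}+Y_{e'e}\ge\lambda_j\|F_e-F_{e'}\|_1 .\tag{10}$$
Take $T$ divisible by $128$. For each $(e,e',j,\pi)$, record the $(T/128)$th largest of the $T$ values $Y_{ee'}$. The score of $e$ is the maximum of these records over $e',j,\pi$. Let $\widehat e$ minimize the score.

Let $e^*$ attain $\delta=\min_e\mathcal W_1(\mu_e,\nu)$. By (2) and Lemmas 1 and 4(a), $\mathbb EY_{e^*e'}\le\delta+2\zeta$. Each copy therefore exceeds $\tau=256(\delta+2\zeta)$ with probability at most $1/256$.

For each $e$ and $j$, choose the rate given by Lemma 4(b) for $v=P_j(\mu_e-\mu_{e^*})$. By (10), (2) and Markov's inequality,
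$$Y_{ee^*}+Y_{e^*e}\ge\frac{D_j(\mu_e,\mu_{e^*})}{C\bar L}-64\zeta\tag{11}$$
with probability at least $1/16-1/32=1/32$.

Take $T$ to be a large multiple of $\bar L$. By Hoeffding's inequality and a union bound, the following two statements hold with probability at least $1-e^{-3\bar L}$:

- the score of $e^*$, and hence of $\widehat e$, is at most $\tau$;
- for every $e$ and $j$, at least $T/64$ copies satisfy (11).

On this event, fewer than $T/64$ copies have $Y_{\widehat ee^*}>\tau$ or $Y_{e^*\widehat e}>\tau$. For $e=\widehat e$ and each $j$, some copy therefore satisfies (11) with left side at most $2\tau$. This gives $D_j(\mu_{\widehat e},\mu_{e^*})\le C\bar L(\delta+\zeta)$ for all $j\le J$. Lemma 1 and the triangle inequality finish the proof. ∎

### B.8 Proof of Theorem 3

**The fingerprints.** Let $K\le E$ be a power of two, and divide the sources into $K$ classes by their index modulo $K$. Each source stores the seed, its classifier rounded to within $1/n$, and two fingerprints built from independent hash maps.

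- The *short fingerprint* uses $S=1$ and levels $j\le\lceil\log_2n\rceil$.
- The *long fingerprint* uses $S=Ks$ and levels $j\le J=\lceil d^{-1}\log_2(Ksn)\rceil$. Its buckets are divided into $K$ slices of size $s$, and a source in class $a$ stores only slice $a$.

In both cases the source records the relevant entries of $HP_j\widehat\nu_e$, rounded to within $1/(Sn)$, for every level, rate and copy. There are $O(\bar L^3)$ hash maps. Each entry and each seed takes $O(\bar L)$ bits, so the total is $O(s\bar L^4)$.

**Routing with complete fingerprints.** Suppose the router has long fingerprints $F_e$ that satisfy the first condition of (2), with $\mu_e=\widehat\nu_e$ and error $\zeta_1$. It computes $F_0=HP_j\widehat\nu_0$. Consider
$$X=\mathbb E_H|\langle\varsigma_{ee'},HP_j(\widehat\nu_0-\nu_0)\rangle|$$
as a function of the batch. By Lemma 4(c), $\mathbb EX\le n^{-1/2}+\sqrt{k_j/(Ksn)}$. By Lemma 4(a), one target point changes $X$ by at most $2/n$. Moreover, for $j\le J$,
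$$\lambda_j\sqrt{k_j/(Ksn)}\le C2^{j(d/2-1)}(Ksn)^{-1/2}\le C(Ksn)^{-1/d}.$$

Apply McDiarmid's inequality and a union bound over $e,e',j,\pi$. With probability at least $1-e^{-\bar L}$, the batch satisfies the second condition of (2) with error $C\{(Ksn)^{-1/d}+\sqrt{\bar L/n}\}$. Condition on such a batch and apply Lemma 5. With probability at least $1-1/n$ overall,
$$\mathcal W_1(\widehat\nu_{\widehat e},\nu_0)\le C\bar L^2\Bigl\{\min_{e\ge1}\mathcal W_1(\widehat\nu_e,\nu_0)+\zeta_1+(Ksn)^{-1/d}+\sqrt{\bar L/n}\Bigr\}.\tag{12}$$
For $K=1$, every source stores a complete fingerprint and $\zeta_1=1/n$. This proves (b).

**Assembling fingerprints from neighbors.** For (a), we may assume $\Gamma\le1$. Fix a source $e$ and a class $a$. Either $e$ belongs to the class, or the class contains at least $E/(2K)$ laws independent of $\nu_e$. By Assumption 1, outside an event of probability $e^{-3\bar L}$, the class contains a law within $C(K\bar L/E)^{1/m}$ of $\nu_e$.

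Apply Lemma 5 to the short fingerprints of class $a$, with query $\nu=\widehat\nu_e$ and $\zeta=1/n$. The stored short fingerprint of $e$ serves as $F_0$. Call the selected source $e(a)$. By Lemma 2(a) and a union bound over at most $E^2$ pairs, with probability at least $1-1/n-\Gamma^2$,
$$\max_{e,a}\mathcal W_1(\widehat\nu_{e(a)},\widehat\nu_e)\le\zeta_0:=C\bar L^2\bigl\{(K\bar L/E)^{1/m}+\Gamma+1/n\bigr\}.$$

Form $F_e$ by taking slice $a$ from source $e(a)$, for each $a$. These choices are independent of the long hash maps and of the batch. Conditional on them and on the source data, Lemmas 1 and 4(a) give
$$\lambda_j\mathbb E\|F_e-HP_j\widehat\nu_e\|_1\le\frac1K\sum_aD_j(\widehat\nu_{e(a)},\widehat\nu_e)+\frac1n\le\zeta_0+\frac1n .$$
Thus (12) applies with $\zeta_1=\zeta_0+1/n$.

**Choice of $K$.** Put $\varepsilon=(Esn)^{-1/(d+m)}$, and let $K$ be the largest power of two not exceeding $\max\{1,E\varepsilon^m\}$. Then
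$$(K/E)^{1/m}\le\varepsilon+E^{-1/m},\qquad Ksn\ge\varepsilon^{-d}/2 .$$
Insert these bounds into (12). Conclude by Lemma 2(b) and (7), with rounding error $1/n$ in place of $\varepsilon$. The exceptional events add at most $C(n^{-1/2}+\Gamma)$ to the risk. ∎

### B.9 Proof of Proposition 1

Use the laws of Section B.5 with one uniform pattern $\sigma\in\{\pm1\}^k$.

For the first claim, the sources are $\nu(0,\sigma)$ and $\nu(0,-\sigma)$, and the target is $\nu(0,Y\sigma)$. The argument for (9) applies with $\pi_0=n/k$. Take $q=\lceil(8Bn)^{1/d}\rceil$. With probability at least $1/4$, the router selects the wrong source, which is at distance $1/(8q)$.

For the second claim, let $\bar\nu=\frac12\{\nu(0,\sigma)+\nu(0,-\sigma)\}$, which does not depend on $\sigma$. The target is $\bar\nu$. The sources are $\bar\nu$ and $\nu(0,\sigma)$ in random order, and they are $1/(16q)$ apart. Averaged over $\sigma$, samples of size $s$ from the two sources can be coupled to agree unless a fine pair repeats. Their total variation distance is therefore at most $s^2/k$. For $q=\lceil(4s^2)^{1/d}\rceil$, the two orders are within total variation $1/2$, and the router errs with probability at least $1/4$. ∎
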